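# The component through the starting point of the modified standard embedding

Claude

*Autonomous unpublished manuscript*

**Abstract**

A goal realizer for a multiobjective problem can be sought by following the generalized critical points of the modified standard embedding. We ask when the connected component through the starting point suffices, without jumps and without a constraint qualification. For polynomial data we prove that it suffices in four cases: one variable; two variables and constant Laplacians; Hessians that are multiples of the identity; a single quadratic function. These cases give a complete classification by dimension, degree and number of functions, and also among linear spaces of polynomials invariant under Euclidean motions. The obstruction disappears over the complex numbers. For arbitrary polynomial data, every goal and almost every starting point, each stationary point is joined to the starting branch by a path of complex critical points with at most $n+2$ changes of the index set.

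**Keywords:** Multiobjective optimization, goal realizer, generalized critical points, connected components, complex pathfollowing

## 1 Introduction

Let the problem

$$\text{(MOP)}\qquad \min\{(f_1(x),\dots,f_l(x))\mid x\in\mathbb R^n,\ g_j(x)\le0,\ j=1,\dots,s\}$$

and a goal $\mu^1\in\mathbb R^l$ be given. We write $h_1,\dots,h_m$, $m=l+s$, for the functions $f_k-\mu^1_k$ and $g_j$. The goal realizers form the set $M(\mu^1)=\{x\mid h_j(x)\le0,\ j=1,\dots,m\}$. To find one in the ball $E=\{x\mid\|x\|^2\le p\}$, the paper [1] uses the embedding

$$P_2(t):\quad\min\{\|x-x^0\|^2\mid x\in E,\ \ th_j(x)+(t-1)w_j\le0,\ j=1,\dots,m\},\quad t\in[0,1].$$

Throughout we assume

**(A1)** $h_1,\dots,h_m$ are polynomials,

**(A2)** $w_1,\dots,w_m>0$ and $\|x^0\|^2<p$.

Let $\Sigma_{gc}\subset\mathbb R^n\times[0,1]$ be the set of generalized critical points, and let $C(x^0,0)$ be its connected component through $(x^0,0)$.

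The success theorems of [1] need the Mangasarian–Fromovitz constraint qualification (MFCQ), at least along the path. If it holds on all feasible sets, then $M(\mu^1)\cap E$ is homeomorphic to a ball. Without it, all components of $\Sigma_{gc}$ may have to be found (cf. [1], Remarks 3.14 and 3.16).

Nevertheless, in both examples of [1] the path reaches $t=1$ after passing points where the MFCQ fails. One example is a quadratic problem in two variables, and the other has one variable. This suggests two questions.

**Question A:** For which classes of data must $C(x^0,0)$ reach $t=1$ whenever $M(\mu^1)\cap E\ne\emptyset$?

**Question B:** Outside these classes, can the missing components be reached from the same starting point by allowing complex $x$ and $t$?

Theorems 3.1 and 3.6 answer Question A for classes defined by degree and for linear classes invariant under motions. For $m\ge2$, the two examples of [1] occupy exactly the nonlinear combinations of dimension and degree in which failure is impossible. There is also a nonconvex class, with $n$ and $m$ arbitrary, on which the method cannot fail. Theorem 3.7 answers Question B affirmatively for stationary points and almost all $x^0$.

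Critical curves are known to be disconnected in general. Roadmaps [4] and trajectory nets [5] add further curves recursively, and symbolic methods compute all components from the equations (cf. e.g. [14]). Theorem 3.1 gives classes in which nothing has to be added. One of its proofs uses the familiar lifting of spheres to hyperplanes (cf. [3]) and the edge property of reverse convex programs [10].

Passing between real branches through the complex domain is an old idea (cf. [9], [17]). Critical points of a distance function have been computed by monodromy in the data point [12], which rests on the irreducibility of the critical correspondence (cf. [6]), and by homotopies from many start solutions [8]. In Theorem 3.7 the point $x^0$ stays fixed, only $t$ varies, and one start solution is used. Neither irreducibility nor genericity of the functions is assumed. I know of no earlier version of the three theorems.

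## 2 Theoretical Background

A feasible point is a *generalized critical point* if the gradients of the objective and of the active constraints form a linearly dependent family (cf. [11], [7]). It is *stationary* if it satisfies the Karush–Kuhn–Tucker (KKT) conditions.

Put

$$q_j=h_j/w_j\quad(j\ge1),\qquad q_0=x^Tx-p,\qquad\varphi=\max_{j\ge1}q_j,\qquad\tau=\frac{1-t}{t}.$$

For $t>0$ the feasible set of $P_2(t)$ is $\{x\in E\mid\varphi(x)\le\tau\}$. Let $I(x)$ consist of all $j\ge1$ with $q_j(x)=\varphi(x)$, together with $0$ if $x\in\partial E$. Define

$$\Gamma=\{x\in E\mid\text{the family }x-x^0,\ \nabla q_i(x),\ i\in I(x),\text{ is linearly dependent}\}.$$

This set is compact and semialgebraic. Hence it has finitely many components, and they are path connected [2]. Let $\Gamma_0$ be the component containing $x^0$, and put

$$\gamma=\min_{\Gamma_0}\varphi,\qquad\varphi^*=\min_E\varphi,\qquad a^+=\max\{a,0\}.$$

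The largest $t\in[0,1]$ for which $P_2(t)$ is feasible is $t^*=1/(1+(\varphi^*)^+)$.

**Lemma 2.1** *The largest value of $t$ on $C(x^0,0)$ is $1/(1+\gamma^+)$.*

*Proof.* At a point $(x,t)\in\Sigma_{gc}$ the active indices belong to $I(x)$, so $x\in\Gamma$. Thus $C(x^0,0)$ projects into $\Gamma_0$, and $\tau\ge\gamma^+$ on it.

Conversely, keep $x=x^0$ until $t=1/(1+\varphi(x^0)^+)$. If this value is less than $1$, take a path in $\Gamma_0$ from $x^0$ to a point where $\varphi=\gamma$. Stop it at the first zero of $\varphi$, if there is one. The map $x\mapsto(x,1/(1+\varphi(x)))$ lifts this path to $\Sigma_{gc}$. □

**Lemma 2.2** *Fix $n$, $m$ and a bound for the degrees. As functions of $x^0$, $p$ and the coefficients of the $q_j$, the number $\gamma$ is lower semicontinuous and $\varphi^*$ is continuous. Hence $\gamma=\varphi^*$ is a closed condition, and $\gamma>0>\varphi^*$ is an open one.*

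*Proof.* Continuity of $\varphi^*$ is clear. Given a convergent sequence of data, pass to a subsequence on which $\gamma^\nu$ tends to its lower limit and $\Gamma_0^\nu$ converges in the Hausdorff metric. The limit $C$ is connected and contains $x^0$.

Suppose $x^\nu\in\Gamma_0^\nu$ and $x^\nu\to x$. Along a subsequence the sets $I(x^\nu)$ are equal, and this common set is contained in $I(x)$. Linear dependence passes to the limit. Therefore $C\subset\Gamma_0$, and $\gamma\le\min_C\varphi\le\lim\gamma^\nu$. □

We use the following three known results.

**Theorem 2.3** (Zoretti, cf. [16]) *Let $K$ be a component of a compact set $\Gamma\subset\mathbb R^2$. Every neighbourhood of $K$ contains a simple closed curve which encloses $K$ and misses $\Gamma$.*

**Theorem 2.4** (cf. [13]) *If $x^*$ minimizes $\frac12x^TAx+b^Tx$ on $E$, where $A$ is symmetric, then there is $\nu\ge0$ such that $A+\nu I$ is positive semidefinite, $(A+\nu I)x^*=-b$, and $\nu(p-\|x^*\|^2)=0$.*

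**Theorem 2.5** (cf. [15], Corollaire 5.1) *A morphism from a complex algebraic variety to $\mathbb C^n$ is a locally trivial topological fibration over some nonempty Zariski open set.*

**Corollary 2.6** *Let $N$ be an irreducible complex variety and $\Phi:N\to\mathbb C^n$ a morphism. Let $Y\subset N$ be a locally closed subvariety with Zariski dense image. Then, for all $y$ in a nonempty Zariski open set, $Y$ meets every connected component of $\Phi^{-1}(y)$.*

*Proof.* Choose a nonempty Zariski open set $U$ over which both $\Phi$ and $\Phi|_Y$ are locally trivial. Let $y\in U$, $a\in\Phi^{-1}(y)$ and $b\in Y\cap\Phi^{-1}(y)$. The set $\Phi^{-1}(U)$ is irreducible, so it contains a path from $b$ to $a$. Lift the image of this path to $Y$, starting at $b$. Two lifts with the same initial point end in the same component of the fibre. Hence the component of $a$ meets $Y$. □

## 3 Properties of the component through the starting point

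**Theorem 3.1** *Assume (A1), (A2) and one of the following conditions:*

*(a) $n=1$;*

*(b) $n=2$, and each $h_j$ has a constant Laplacian;*

*(c) each $h_j$ has the form $c_j\|x\|^2+b_j^Tx+\beta_j$, with $c_j$ of arbitrary sign;*

*(d) $m=1$, and $h_1$ has degree at most two.*

*Then $C(x^0,0)$ reaches $t^*$. In particular, it reaches $t=1$ if and only if $M(\mu^1)\cap E\ne\emptyset$.*

**Remark 3.2** In these cases one component answers both questions posed in [1]: it yields a goal realizer, or it shows that $E$ contains none. The whole component may have to be explored, including its branchings and the arcs on which $t$ decreases.

Case (b) contains all quadratic problems in the plane. Case (c) contains location problems with attracting and repelling sites. It also contains 0–1 linear feasibility, through the constraints $0\le x_i\le1$ and $\sum x_i(1-x_i)\le0$. Thus the goal set can have $2^n$ components. No bound on the computational effort is claimed.

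By Lemma 2.1 we must show that $\gamma=\varphi^*$. We treat (b), (c) and (d) in three propositions.

**Proposition 3.3** *In case (b), $\Gamma_0$ contains $\partial E$ and every global minimizer of $\varphi$ on $E$.*

*Proof.* Three vectors in the plane are dependent. Hence $\Gamma$ contains $\partial E$ and every point of $E$ at which two of the $q_j$ attain the maximum.

Let $K$ be a component of $\Gamma$ other than the one containing $\partial E$. By Theorem 2.3, $K$ lies in the interior of a closed Jordan domain $D\subset\operatorname{int}E$ with $\partial D\cap\Gamma=\emptyset$. Since $\partial D$ is connected, there is one index $j$ with $I(x)=\{j\}$ on all of $\partial D$. The function

$$u(x)=\det(x-x^0,\nabla q_j(x))$$

has no zero on $\partial D$. Moreover, $\Delta u=\det(x-x^0,\nabla\Delta q_j)=0$. By the maximum principle, $u$ has no zero in $D$.

Consequently $D$ contains neither $x^0$ nor a critical point of $q_j$. For $x\in K$ we obtain

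$$\varphi(x)\ge q_j(x)>\min_{\partial D}q_j=\min_{\partial D}\varphi\ge\varphi^*.$$

So $x^0$ and all global minimizers lie in the component of $\partial E$. □

**Proposition 3.4** *In case (c) with $n\ge3$, we have $\gamma=\varphi^*$.*

*Proof.* **Step 1: lifting.** Write $q_j(x)=a_j(x,\|x\|^2)$, where $a_j$ is affine in $(x,y)\in\mathbb R^{n+1}$. Put

$$\psi=y-\|x\|^2,\qquad\delta=\psi+\|x-x^0\|^2.$$

The function $\psi$ is concave, and $\delta$ is affine. Let $Z$ be the box $|x_i|\le2\sqrt p$, $-1\le y\le p$. Choose $T>\max_j\max_Za_j$, and consider the $(n+2)$-dimensional polytope

$$\Pi=\{(x,y,\tau)\mid(x,y)\in Z,\ \ a_j(x,y)\le\tau\le T,\ j=1,\dots,m\}.$$

Let $X$ be the union of its faces of dimension at most two, and let $Q=\{\psi=0\}$. We call $a_j\le\tau$ and $y\le p$ the *proper* constraints. On $\Pi\cap\{\psi\ge0\}$ the other constraints of $Z$ are inactive.

At a point of $X\cap Q$ at least $n\ge3$ constraints are active. If $\tau=T$, at most two could be. So at least $n$ proper constraints are active, and

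$$X\cap Q\ \text{ projects into }\ \Gamma.\tag{3.1}$$

By Lemma 2.2 we may assume two generic properties:

(G1) Any $n$ or fewer of the vectors $\nabla a_1,\dots,\nabla a_m,\nabla y,\nabla\delta\in\mathbb R^{n+1}$ are independent.

(G2) No vertex of $\Pi$ lies on $Q$.

To obtain (G2), replace $a_j(x,y)$ by $a_j(x,y-\varepsilon)$ and $p$ by $p+\varepsilon$. This changes $\psi$ by $\varepsilon$ at each of the finitely many points determined by $n+2$ independent proper constraints.

We shall use twice that

$$X\cap H\ \text{ is connected for every open or closed half-space }H.\tag{3.2}$$

Indeed, let $H$ be a sublevel set of a linear function. From a point of $X\cap H$, move inside its face to a vertex without increasing that function. The simplex method continues along edges to the optimal face of $\Pi$, whose graph is connected.

**Step 2: the set $O=X\cap\{\psi\le0\}$ is connected.** The set $\Pi\cap\{\psi<0\}$ is connected, because within it we can raise $\tau$ to $T$ and then lower $y$ to $-1$.

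A point $\zeta$ of this set with $x$-coordinate $\xi$ lies in the half-space

$$H_\xi=\{y<2\xi^Tx-\|\xi\|^2\}\subset\{\psi<0\}.$$

Hence $H_\xi$ contains a vertex of $\Pi$. By (3.2), $X\cap H_\xi$ lies in one component $U(\zeta)$ of $U=X\cap\{\psi<0\}$. The vertex remains in $H_\xi$ under small changes of $\xi$. So $U(\zeta)$ is locally constant, and therefore constant. Since $\zeta\in U(\zeta)$ for $\zeta\in U$, the set $U$ is connected.

By (G2), any $\zeta\in X\cap Q$ is an inner point of a segment in $X$. If $\psi\ge0$ near $\zeta$ on this segment, then the concave quadratic $\psi$ is constant on it. The segment is then parallel to the $\tau$-axis. This is impossible, because some constraint $a_j\le\tau$ is active at $\zeta$. Thus $O$ is the closure of $U$.

**Step 3: crossing the region $\psi>0$.** Let $L_1,\dots,L_r$ be the components of $X\cap\{\psi\ge0\}$. Each meets $O$, since $X$ is connected. Therefore $O_k=O\cup\bigcup_{i\ne k}L_i$ is connected, and

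$$L_k\cup O_k=X,\qquad L_k\cap O_k=L_k\cap Q.$$

These compact semialgebraic sets can be triangulated simultaneously [2]. The two-skeleton of a polytope is simply connected, so $H_1(X)=0$. The Mayer–Vietoris sequence gives

$$L_k\cap Q\ \text{ is nonempty and connected for every }k.\tag{3.3}$$

**Step 4: a convex auxiliary problem.** For $\theta\in[0,1]$ let $S_\theta$ be the set of minimizers of $(1-\theta)\delta+\theta\tau$ on $\Pi\cap\{\psi\ge0\}$. These sets are nonempty, compact and convex, and they depend upper semicontinuously on $\theta$. Their union $S$ is thus compact and connected. The set $S_0$ lies on $Q$ and projects to $x^0$.

Let $\theta>0$ and $\zeta=(x,y,\tau)\in S_\theta$. Then $\tau=\max_ja_j<T$.

If $\zeta\in Q$, then $(x,\tau)$ minimizes $(1-\theta)\|x-x^0\|^2+\theta\tau$ subject to $x\in E$ and $q_j\le\tau$, $j\ge1$. This problem satisfies the MFCQ. Its KKT conditions, in which $\sum_{j\ge1}\lambda_j=\theta>0$, show that $x\in\Gamma$.

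If $\psi(\zeta)>0$, then $\zeta$ minimizes the linear objective on all of $\Pi$. Suppose that $\zeta\notin X$. Then the gradient of the objective is a combination of at most $n-1$ normals of proper constraints:

$$(1-\theta)\nabla\delta+\sum_{j\ge1}\lambda_j\nabla a_j+\lambda_0\nabla y=0,\qquad\sum_{j\ge1}\lambda_j=\theta.$$

This contradicts (G1). Hence $\zeta$ lies in some $L_k$.

Let $W$ be the union of $S\cap Q$ and of the sets $L_k\cap Q$ for which $L_k$ meets $S$. Suppose that $W$ splits into two disjoint nonempty closed sets. By (3.3), each of these $L_k$ meets exactly one of the two. Attaching it to that one would split the union of $S$ and these $L_k$, which is connected.

So $W$ is connected. By (3.1) and the above, it projects into $\Gamma_0$.

**Step 5: $W$ contains a global minimizer.** On $\Pi\cap Q$ the minimum of $\tau$ is $\varphi^*$. Take $\zeta\in S_1$, so that $\tau(\zeta)\le\varphi^*$. In the case of equality, $S_1\cap Q$ contains a point with $\tau=\varphi^*$, and we are done.

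Otherwise the convex set $\Pi\cap\{\tau<\varphi^*\}$ contains $\zeta$ and misses $Q$. Thus $\psi>0$ on it, and $\psi$ has minimum $0$ on its closure $\Pi^*=\Pi\cap\{\tau\le\varphi^*\}$. By concavity, this minimum is attained at a vertex $\zeta^*$ of $\Pi^*$. Such a vertex lies on an edge of $\Pi$.

By (3.2), $X\cap\Pi^*$ is connected. It contains $\zeta$ and $\zeta^*$, so both belong to the same $L_k$. Therefore $\zeta^*\in W$, and its projection minimizes $\varphi$. □

**Proposition 3.5** *In case (d) with $n\ge2$, we have $\gamma=\varphi^*$.*

*Proof.* After a rotation, $\nabla q_1(x)=Ax+b$ with $A$ diagonal. By Lemma 2.2 we may assume that the eigenvalues of $A$ are distinct, and that $x^0$, $b$ and $g=Ax^0+b$ have no zero entries. For $\vartheta\in\mathbb R$ put

$$B(\vartheta)=\cos\vartheta\,I+\sin\vartheta\,A,\qquad\ell(\vartheta)=\{x\mid B(\vartheta)x+\sin\vartheta\,b\in\mathbb Rx^0\}.$$

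The matrix $(B(\vartheta),x^0)$ has rank $n$. So $\ell(\vartheta)$ is a line which varies continuously and has period $\pi$. Its points on $\partial E$ belong to $\Gamma$.

Normalizing the nonzero vector $\operatorname{adj}B(\vartheta)\,x^0$ gives a unit direction $v(\vartheta)$ of this line, with

$$v(\vartheta+\pi)=(-1)^{n-1}v(\vartheta).$$

The point $a(\vartheta)=x^0-\sin\vartheta\,B(\vartheta)^{-1}g$ satisfies $\cos\vartheta\,(a-x^0)+\sin\vartheta\,\nabla q_1(a)=0$. It lies on $\ell(\vartheta)$, and it belongs to $\Gamma$ whenever it lies in $E$. The function $a$ has period $\pi$, with exactly $n$ poles per period, all simple.

Let $\Theta$ be the maximal interval containing $0$ on which $\ell(\vartheta)$ meets $E$. Let $e_\pm(\vartheta)$ be the end points of the chord $\ell(\vartheta)\cap E$, ordered by $v(\vartheta)$. The sets $C_\pm=e_\pm(\Theta)$ are connected subsets of $\Gamma$. Following $a$ from $a(0)=x^0$ until it first meets $\partial E$, we see that one of them lies in $\Gamma_0$. The other does too:

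- If $\Theta\ne\mathbb R$, the line is tangent to $E$ at an end point of $\Theta$, and there $e_+=e_-$.
- If $\Theta=\mathbb R$ and $n$ is even, then $e_+(\pi)=e_-(0)$.
- If $\Theta=\mathbb R$ and $n$ is odd, then $a^Tv$ has period $\pi$ and changes sign at each of its $n$ poles per period. Between some two consecutive poles it must therefore run from one infinity to the opposite one. There an arc of $a$ inside $E$ joins $C_-$ and $C_+$.

Now let $x^*$ and $\nu$ be as in Theorem 2.4. Since $b$ has no zero entry, $A+\nu I$ is positive definite. For $\nu'\ge\nu$, the point $-(A+\nu'I)^{-1}b$ lies in $E$ and on $\ell(\operatorname{arccot}\nu')$. Hence $[0,\operatorname{arccot}\nu]\subset\Theta$.

If $x^*\in\partial E$, it follows that $x^*\in C_+\cup C_-$. Otherwise $\nu=0$ and $x^*=a(\pi/2)$. Decreasing $\vartheta$ then joins $x^*$ within $\Gamma$ to $C_+\cup C_-$ or to $x^0$. □

*Proof of Theorem 3.1.* For $n=1$ any two vectors are dependent, so $\Gamma=E$. For $n=2$, case (c) is contained in (b). The remaining cases are Propositions 3.3–3.5. □

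Next we show that these classes cannot be enlarged, in two precise senses. Call a class of data $(h_1,\dots,h_m)$ *safe* if $C(x^0,0)$ reaches $t=1$ for all data in the class and all $w,x^0,p$ satisfying (A2) and $M(\mu^1)\cap E\ne\emptyset$.

**Theorem 3.6**

*(i) Let $n,m,d\ge1$. The class of all $m$-tuples of polynomials of degree at most $d$ in $n$ variables is safe if and only if*

$$n=1,\quad\text{or}\quad d=1,\quad\text{or}\quad(d,n)=(2,2),\quad\text{or}\quad(d,m)=(2,1).$$

*In every other case, failure occurs on a nonempty open set of coefficients and parameters $w,x^0,p$.*

*(ii) Let $\mathcal H$ be a linear space of polynomials on $\mathbb R^n$ which is invariant under Euclidean motions. Consider the class of all finite tuples from $\mathcal H$. For $n=2$ it is safe if and only if every $h\in\mathcal H$ has a constant Laplacian. For $n\ge3$ it is safe if and only if every $h\in\mathcal H$ has the form in Theorem 3.1(c).*

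*Proof.* Sufficiency follows from Theorem 3.1. For necessity we use the examples of Section 4, each of which has $\gamma>0>\varphi^*$.

(i) Example 4.1 covers $n\ge2$, $d\ge3$, $m=1$. Example 4.2 covers $n\ge3$, $d=2$, $m=2$. To increase $m$, add constant functions $q_j<\varphi^*$, which do not change $\Gamma$. Openness follows from Lemma 2.2.

(ii) By translation invariance, $\mathcal H$ is closed under differentiation.

Let $n=2$, and let $h\in\mathcal H$ have a nonconstant Laplacian. In the variable $\zeta=x_1+ix_2$, the real polynomial $h$ contains a monomial $\zeta^a\bar\zeta^b$ with $a\ge2$ and $b\ge1$. Choose one of maximal degree. By rotation invariance, the part of $h$ whose monomials have exponent difference $a-b$ belongs to the complexification of $\mathcal H$.

Applying $\partial_\zeta^{a-2}\partial_{\bar\zeta}^{b-1}$ to this part gives $c\zeta^2\bar\zeta+c'\zeta$ with $c\ne0$. Taking further derivatives and real and imaginary parts, we find that $\mathcal H$ contains all quadratic polynomials and $x_1\|x\|^2$. So it contains the function of Example 4.1.

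Let $n\ge3$. If $D^2h=c(x)I$, then $c$ is constant, because $\partial_jc=\partial_i(\partial_i\partial_jh)=0$ for $i\ne j$. Thus, if some $h\in\mathcal H$ is not of the form (c), the trace-free part of its Hessian is nonzero. For a suitable derivative $\tilde h$ of $h$, this part is a nonzero constant matrix $H$. The preceding observation, applied to $\tilde h-\frac12x^THx$, shows that $\tilde h$ is quadratic.

The derivatives of $\tilde h$ and their rotations span the affine functions. Subtracting a suitable rotation of $\tilde h$ from $\tilde h$ gives a harmonic polynomial of degree exactly two. The orthogonal group acts irreducibly on trace-free symmetric matrices, so $\mathcal H$ contains all harmonic polynomials of degree at most two. Hence it contains the data of Example 4.3. □

We turn to Question B. Put $\omega_0=0$ and $\omega_j=1$ for $j\ge1$. For an index set $I\subset\{0,\dots,m\}$, pathfollowing works with the system

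$$x-x^0+\sum_{i\in I}\lambda_i\nabla q_i(x)=0,\qquad q_i(x)=\omega_i\tau\quad(i\in I).\tag{3.4}$$

Let $V_I$ be the set of its complex solutions $(x,\tau,\lambda)$ at which the $\nabla q_i(x)$, $i\in I$, are independent. We put $\lambda_i=0$ for $i\notin I$. The starting branch is $V_\emptyset=\{x^0\}\times\mathbb C\times\{0\}$.

A point of $V_I$ is *regular* if $\tau\ne-1$ and the Jacobian of (3.4) with respect to $(x,\lambda_I)$ is nonsingular. Near such a point the solution is a holomorphic function of $t=1/(1+\tau)$, and a Newton corrector applies.

A *complex path* is a continuous path made of finitely many arcs, each in one $V_I$, such that consecutive index sets differ by one element. The inequalities with indices outside $I$ are not imposed along it.

**Theorem 3.7** *Let arbitrary real polynomials $h_j$, constants $w_j>0$ and $p>0$ be given. For all real $x^0$ outside a proper algebraic set, the following holds. Every real point of every $V_I$ with $I\ne\{0\}$ is joined to $V_\emptyset$ by a complex path with at most $n+2$ changes of the index set. All points of this path, except possibly the given one, are regular.*

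*Proof.* Let $X_I$ be the set of complex $(x,\tau)$ at which $q_i(x)=\omega_i\tau$, $i\in I$, and the corresponding gradients are independent. If nonempty, it is a smooth variety of dimension $n+1-|I|$. Consider a connected component $X$ of $X_I$ that contains a real point. Altogether there are finitely many such pairs $(I,X)$.

The variety $N=X\times\mathbb C^I$ is smooth and irreducible of dimension $n+1$. The part of $V_I$ over $X$ is the fibre over $x^0$ of the map

$$\Phi:N\to\mathbb C^n,\qquad\Phi(x,\tau,\lambda)=x+\sum_{i\in I}\lambda_i\nabla q_i(x).$$

By the implicit function theorem, $X$ has a real point $(\bar x,\bar\tau)$ with $\bar\tau\ne-1$. Let $A$ have the rows $Dq_i(\bar x)$, $i\in I$. Then $G=AA^T$ is positive definite, and so $(\bar x,\bar\tau,0)$ is regular. The nonregular points therefore form a subvariety of $N$ of dimension at most $n$.

For generic $x^0$, the fibre is thus a smooth complex curve with finitely many nonregular points. Any two points in one of its components can be joined by an arc whose inner points are regular.

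**Removing an index $i\ge1$.** Suppose that $I\not\subset\{0\}$. Since $\omega_I^TG^{-1}\omega_I>0$, there is $i\in I\setminus\{0\}$ with $(G^{-1}\omega_I)_i\ne0$. Let $Y=\{\lambda_i=0\}\subset N$, an irreducible variety of dimension $n$.

A vector $(\xi,\sigma,\eta)$ in the kernel of the differential of $\Phi|_Y$ at $(\bar x,\bar\tau,0)$ satisfies

$$A\xi=\sigma\omega_I,\qquad\xi+A^T\eta=0,\qquad\eta_i=0.$$

The first two equations give $\eta=-\sigma G^{-1}\omega_I$. The third then gives $\sigma=0$, so the kernel is trivial. Hence $\Phi(Y)$ is Zariski dense. It remains so if we keep only the points of $Y$ that are regular for both $I$ and $I\setminus\{i\}$, since $(\bar x,\bar\tau,0)$ is one of them.

By Corollary 2.6, for generic $x^0$ every component of the fibre contains such a point. This point belongs to $V_{I\setminus\{i\}}$. It lies over the component of $X_{I\setminus\{i\}}$ containing $X$, which again has a real point. Repeating the step, we arrive at $I=\emptyset$ or $I=\{0\}$.

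**Removing the index $0$.** In the second case the original index set contained $0$ and some $j\ge1$. In particular $n\ge2$, and the complex sphere $x^Tx=p$ is irreducible. So $X_{\{0\}}$ is connected. The variety $X'=X_{\{0,j\}}$ is a graph over a Zariski open part of this sphere. It is therefore connected, and it has a real point.

We pass from $\{0\}$ to $\{0,j\}$, and then to $\{j\}$. As before we apply Corollary 2.6, now to the sets

$$Y_1=X'\times\{\lambda_j=0\}\subset X_{\{0\}}\times\mathbb C,\qquad Y_2=X'\times\{\lambda_0=0\}\subset X'\times\mathbb C^2.$$

Both are irreducible. Both contain real points with $\lambda=0$ that are regular for the two index sets concerned. Only the density of their images has to be checked.

For $Y_1$ this is clear, since $\Phi=(1+2\lambda_0)x$ there.

For $Y_2$, put $\nu=\nabla q_j/\|\nabla q_j\|$ on an open piece of the real sphere on which $x$ and $\nabla q_j$ are independent. It suffices to show that $(x,r)\mapsto x+r\nu(x)$ has rank $n$ somewhere. If $x^T\nu(x)\ne0$ at some point, this holds at $r=0$. Otherwise $\|x+r\nu(x)\|^2=p+r^2$. For small $r\ne0$, the derivatives in $x$ then span the tangent space of the sphere of radius $\sqrt{p+r^2}$, and the derivative in $r$ is transversal to it.

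Finally we remove $j$ as in the first step. The number of changes is at most $|I|+2\le n+2$, and we have excluded only finitely many proper algebraic sets of points $x^0$. □

**Corollary 3.8** *Assume (A1) and (A2), and let $x^0$ be as in Theorem 3.7. Every stationary point of every $P_2(t)$, $0<t\le1$, is reached from the starting branch by a complex path. If $M(\mu^1)\cap E\ne\emptyset$, then some point of this set nearest to $x^0$ is a limit of such stationary points, with $t\to1$. Every nearest point at which the MFCQ holds is itself reached.*

*Proof.* By Carathéodory's theorem, a stationary point has nonnegative multipliers supported on a set $I$ with independent gradients. The case $I=\{0\}$ would give $x^0=(1+2\lambda_0)x$ with $\|x\|^2=p$, contrary to (A2). So Theorem 3.7 applies. This proves the first and the last assertion.

For the second, let $(x^k,\tau_k)$ minimize $\|x-x^0\|^2+k\tau$ subject to $x\in E$, $\tau\ge0$ and $q_j(x)\le\tau$, $j\ge1$. This problem satisfies the MFCQ, and its KKT conditions make $x^k$ stationary for $P_2(1/(1+\tau_k))$. Its optimal value is at most the squared distance from $x^0$ to $M(\mu^1)\cap E$. Hence $\tau_k\to0$, and every cluster point of $(x^k)$ is a nearest point of that set. □

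**Remark 3.9** Theorem 3.7 asserts that the paths exist. It does not select them, and it gives no stopping rule for a search in the complex $t$-plane.

## 4 Illustrating Examples

In each example we construct a compact set $N\subset\operatorname{int}E$ with

$$x^0\notin N,\qquad\Gamma\cap\partial N=\emptyset,\qquad\{x\in E\mid\varphi(x)\le0\}\subset N,\qquad\varphi^*<0.\tag{4.1}$$

Then $\Gamma_0$ misses $N$, and so $\gamma>0>\varphi^*$. We specify the functions $q_j$; the constants $w_j$ are arbitrary.

For $u,v\in\mathbb R$ and a possibly empty vector $x'$ of further variables, put

$$h=(u+2)\big((u-1)^2+v^2\big)+\|x'\|^2-\tfrac1{50},\qquad N_0=\{|u|\le\tfrac54,\ |v|\le2,\ \|x'\|\le1\}.$$

We need two properties of $h$.

(H1) On $\{u\ge-\frac32\}$ the minimum of $h$ is $-\frac1{50}$, attained at $(1,0,0)$. In this half-space, $h\le0$ implies $(u-1)^2+v^2\le\frac1{25}$ and $\|x'\|^2\le\frac1{50}$. Such points lie in the interior of $N_0$.

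(H2) The differentials $dh$ and $dv$ are independent on $\partial N_0$. Indeed, $h_u=3u^2+v^2-3\ge1$ if $|u|=\frac54$ or $|v|=2$. On the rest of the boundary $x'\ne0$.

**Example 4.1** (one cubic function, $n\ge2$). Let

$$x=(u-\rho^2,v,x'),\qquad\sqrt p=\rho^2+\tfrac32,\qquad q_1=h,$$

and let $x^0$ be the point $u=0$, $v=\rho$, $x'=0$. Then $x^0\in\operatorname{int}E$, and $-\frac32\le u\le2\rho^2+\frac32$ on $E$.

For large $\rho$, the set $N=N_0$ lies in $\operatorname{int}E$ and does not contain $x^0$. As $\rho\to\infty$, the vector $(x-x^0)/\rho$ tends to $-\nabla v$ uniformly on $N$. So (H1) and (H2) give (4.1) for large $\rho$.

For $n=2$ the complex connection can be written down. Inside $E$, the set $\Gamma$ is given by

$$(3\rho-v)u^2+4vu+(\rho-v)(v^2-3)=0.$$

Its discriminant with respect to $u$ is a positive multiple of $4v^2-(3\rho-v)(\rho-v)(v^2-3)$. For large $\rho$ this quartic has four real zeros, with

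$$-2<v_1<0<v_2<2<v_3<\rho<v_4.$$

Over $[v_1,v_2]$ lies an isolated oval, which passes through the goal set. Over $[v_3,v_4]$ lies the real branch through $x^0$. The complex conjugate solutions $u$ over $v_2<v<v_3$ join the two.

**Example 4.2** (two quadratic functions, $n\ge3$). Introduce a further variable $z$, and put $\sigma=z-(u-1)^2-v^2$. The functions

$$q_\pm=h+(u+2\pm\kappa)\sigma=(u+2)z+\|x'\|^2-\tfrac1{50}\pm\kappa\sigma$$

are quadratic. Take $x=(u-\rho^2,v,z,x')$ and $\kappa=3\rho^2$. Choose $p$ and $x^0$ as before, with $z=0$ at $x^0$, and let

$$N=\{(u,v,x')\in N_0,\ |\sigma|\le1\}.$$

For large $\rho$ we have $N\subset\operatorname{int}E$, $x^0\notin N$, and

$$\varphi=h+(u+2)\sigma+\kappa|\sigma|\ge h+|\sigma|\quad\text{on }E.$$

Equality holds where $\sigma=0$. By (H1), the last two conditions of (4.1) follow.

It remains to examine $\partial N$. Where $\sigma\ne0$, only one function is active. Its gradient divided by $\kappa$ tends uniformly to $\pm\nabla\sigma$, which is independent of $\nabla v$.

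Where $\sigma=0$, the two gradients span the same space as $\nabla h$ and $\nabla\sigma$. The vectors $\nabla v,\nabla h,\nabla\sigma$ are independent there by (H2), since only $\nabla\sigma$ has a $z$-component. By compactness, $\Gamma\cap\partial N=\emptyset$ for large $\rho$.

**Example 4.3** (harmonic functions of degree at most two, $n\ge3$). Take $q_\pm$ and $N$ from Example 4.2, now with $\kappa=5$. The box

$$B=\{|u|\le\tfrac32,\ |v|\le3,\ |z|\le12,\ |x'_i|\le2\}$$

contains $N$ in its interior. Add affine constraint functions which describe $B$, scaled to be at most $-1$ on $N$. They are inactive on $N$, and they make $\varphi$ positive outside $B$.

On $B$ we have $\varphi\ge h+|\sigma|$. Hence $\varphi>0$ on $B\setminus\operatorname{int}N$, while $\min_N\varphi<0$. On $\partial N$, the differential $dv$ and the differentials of the active functions are independent. For $\sigma=0$ this was shown above, and for $\sigma\ne0$ it follows from $\partial_zq_\pm=u+2\pm5\ne0$.

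By compactness, these properties persist for small $\varepsilon>0$ if $q_\pm$ is replaced by

$$q_\pm+(3-n\pm10)\,\varepsilon^2z^2.$$

Fix such an $\varepsilon$, and use $x=(u,v,\varepsilon z,x')$ as Euclidean coordinates. The Laplacians of the two new functions are $2(n-3)\mp20+2(3-n\pm10)=0$. Independence of differentials does not depend on the coordinates. Therefore (4.1) holds for $x^0=(0,\rho,0,\dots,0)$, $p>\rho^2$ and large $\rho$.
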